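\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathcal X}
\newcommand{\XY}{\mathcal{XY}}
\newcommand{\hX}{\widehat{\mathcal X}}
\newcommand{\bx}{\mathbf x}
\newcommand{\htheta}{\hat\theta}
\newcommand{\hDelta}{\widehat\Delta}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HLB}{H_{\mathrm{LB}}}

\title{Best-Arm Identification in Linear Bandits:\\ A Short Analysis of $\XY$-Adaptive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\XY$-Adaptive, the phased strategy of Soare, Lazaric and Munos for finding the best arm of a linear bandit with a fixed confidence. Their main theorem bounds its budget in terms of an oracle complexity $N^*$ and a geometric quantity $M^*$. We give a one-page proof from Hoeffding's inequality, Carath\'eodory's theorem and the triangle inequality. It needs no case distinction, removes $M^*$, and lowers the leading constant from $16$ to $15$. The published statement requires two repairs: discarding must be permanent, and a start-up cost must be counted or assumed small. A three-arm example shows that it is false if either repair is omitted.
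\end{abstract}

\section{Introduction}\label{s:intro}

In best-arm identification with a fixed confidence~\cite{evendar}, a learner pulls arms until it can name the best one with a prescribed probability of error. When the rewards are linear in the features of the arms, each pull is informative about many arms, and choosing the pulls becomes a problem of experimental design. Soare, Lazaric and Munos~\cite{soare} measured the difficulty of this problem by the budget $N^*$ of an oracle that knows the gaps. Their main result~\cite[Thm.~3]{soare} compares the $\XY$-Adaptive strategy with this oracle, at the price of a second term $M^*$, the time a static allocation takes to rule out ties between suboptimal arms. The proof, which is the only one we know for this strategy, treats separately the phases before and after these ties are ruled out.

Later work turned to other algorithms. Xu, Honda and Sugiyama~\cite{xu} proposed a fully adaptive method, and observed in simulations that $\XY$-Adaptive loses time by readmitting arms it had discarded. Fiez, Jain, Jamieson and Ratliff~\cite{fiez} introduced RAGE, an elimination algorithm with a prescribed accuracy schedule, and showed that it matches the oracle up to logarithmic factors and a rounding cost. Their analysis is the closest to ours. We take from it the idea of comparing two active arms through the best arm; a direct phase-by-phase form of this step appears in~\cite[App.~E.2]{kim}. The fact that surviving arms have small gaps goes back to~\cite{evendar}, the use of the oracle design as a competitor is in~\cite{soare}, and rounding a sparse design upwards is standard~\cite[Ch.~21--22]{ls}.

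In this paper we reduce the analysis of $\XY$-Adaptive itself to one inequality, which bounds the gap of a surviving arm by the accuracy of the phase just completed. Compared with the oracle design, it bounds the length of the next phase. Compared with the smallest gap, it bounds the number of phases. No result of~\cite{soare} or~\cite{fiez} is used.

\section{Preliminaries}\label{s:prelim}

\textbf{The setting.} The arm set $\X\subset\mathbb R^d$ has $K\ge2$ elements and spans $\mathbb R^d$. A pull of $x$ returns $x^\top\theta^*+\varepsilon$, where $\theta^*$ is unknown and the noises are independent, centered, and lie in $[-\sigma,\sigma]$. The best arm $x^*$ is unique. We write $\Delta(x)=(x^*-x)^\top\theta^*$ and $\Delta_{\min}=\min_{x\ne x^*}\Delta(x)$. For a confidence parameter $\delta\in(0,1)$, we keep the constants of~\cite{soare}:
\[
c=2\sqrt2\,\sigma,\qquad \ell(n)=\log\frac{6n^2K^2}{\pi^2\delta}.
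\]
The second is denoted there by $\log_n(K^2/\delta)$.

\medskip\noindent
\textbf{The oracle.} A design is a probability vector $\lambda$ on $\X$, with matrix $\Lambda_\lambda=\sum_x\lambda(x)xx^\top$. Writing $\|y\|_M^2=y^\top My$, the complexity of the problem and the budget of the oracle are
\[
\HLB=\inf_{\lambda:\,\Lambda_\lambda\succ0}\ \max_{x\ne x^*}\frac{\|x^*-x\|^2_{\Lambda_\lambda^{-1}}}{\Delta(x)^2},
\qquad N^*=c^2\HLB\,\ell(n).
\]
Here $n$ is a bound on the number of pulls, which is made precise in Thm.~\ref{thm:main}.

\medskip\noindent
\textbf{Technical tools.} An allocation is a sequence $\bx=(x_1,\dots,x_t)$ of arms for which $A_\bx=\sum_i x_ix_i^\top$ is invertible. Its rewards $r_i$ give the least-squares estimate $\htheta=A_\bx^{-1}\sum_i x_ir_i$. We rely on two classical facts.

\begin{proposition}[Hoeffding]\label{p:hoeffding}
For a fixed allocation $\bx$, a vector $y\neq0$ and $s\ge0$,
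\[
\Prob\big(y^\top(\theta^*-\htheta)>cs\|y\|_{A_\bx^{-1}}\big)\le e^{-4s^2}.
\]
\end{proposition}

\noindent This is the inequality $\Prob(\sum_i a_i\varepsilon_i>u)\le\exp(-u^2/(2\sigma^2\sum_i a_i^2))$ of~\cite{hoeffding}, applied with $a_i=-y^\top A_\bx^{-1}x_i$, for which $\sum_i a_i^2=\|y\|^2_{A_\bx^{-1}}$.

\begin{proposition}[Carath\'eodory]\label{p:cara}
Every design has the same matrix as a design supported on at most $d(d+1)/2+1$ arms.
\end{proposition}

\noindent Indeed, $\Lambda_\lambda$ is a convex combination of the matrices $xx^\top$, which lie in a space of dimension $d(d+1)/2$.

\section{$\XY$-Adaptive Allocation Strategy}\label{s:adaptive}

\textbf{Algorithm.} The uncertainty that an allocation leaves on a set $S\subseteq\X$ is
\[
V(S,\bx)=\max_{x,x'\in S}\|x-x'\|^2_{A_\bx^{-1}}.
\]
Let $n_0=d(d+1)+1\ge3$. A \emph{$\beta$-approximate method} assigns to each $S$ and each $t\ge n_0$ an allocation $\bx_t(S)\in\X^t$ whose uncertainty on $S$ is at most $1+\beta$ times that of the best allocation of length $t$. A guarantee relative to the best continuous design is stronger, so it is covered too.

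Fix $\alpha\in(0,1)$ and set $\hX_1=\X$, $v_0=1/n_0$. As long as $|\hX_j|>1$, phase $j$ proceeds as follows.\footnote{We follow the text and the proofs of~\cite{soare} in using unregularized least squares and phases of at least $n_0$ pulls. One may also evaluate $\ell$ in step 3 at the total number of pulls so far. Our proofs apply to that reading as well, since those totals are distinct.}
\begin{enumerate}
\item Let $n_j$ be the least $t\ge n_0$ such that $V(\hX_j,\bx_t(\hX_j))\le\alpha v_{j-1}$. Let $v_j>0$ be the uncertainty attained at $t=n_j$.
\item Pull $\bx_{n_j}(\hX_j)$. From these pulls alone, compute the matrix $A_j$, the estimate $\htheta_j$, and the empirical gaps $\hDelta_j(x',x)=(x'-x)^\top\htheta_j$.
\item Say that $x'$ \emph{dominates} $x\ne x'$ if $\hDelta_j(x',x)\ge c\|x'-x\|_{A_j^{-1}}\sqrt{\ell(n_j)}$. Let $\hX_{j+1}$ consist of the arms of $\hX_j$ that no arm of $\hX_j$ dominates.
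\end{enumerate}
The algorithm returns the last remaining arm $\hat x$, after $N=\sum_{j\ge1}n_j$ pulls. Domination is a strict partial order, by the triangle inequality. Hence the algorithm stops exactly when the empirically best active arm dominates all other active arms. This is the stopping condition of~\cite[Eq.~11]{soare}, applied to $\hX_j$.

\medskip\noindent
\textbf{The published bound.} Theorem~3 of~\cite{soare} asserts that, with probability at least $1-\delta$, the best arm is returned and
\begin{equation}\label{eq:published}
N\le P\,\frac{\log\big(c\sqrt{\ell(n)}/\Delta_{\min}\big)}{\log(1/\alpha)},
\qquad P=(1+\beta)\max\Big\{M^*,\frac{16}{\alpha}N^*\Big\}.
\end{equation}
We recall the definition of $M^*\ge0$ in App.~\ref{s:example}, the only place where it matters. There we show that two repairs are unavoidable.

First, the pseudo-code of~\cite{soare} performs step 3 on all of $\X$, so that a discarded arm can become a candidate again. With that rule, Eq.~\ref{eq:published} can fail by a factor polynomial in $1/\Delta_{\min}$. In step 3 above, a discarded arm may still be pulled but is never again a candidate. Second, the length $n_1$ of the first phase is a deterministic number that depends on neither $\theta^*$ nor $\delta$. On very easy problems it alone exceeds the right-hand side of Eq.~\ref{eq:published}, so it has to enter the statement.

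\medskip\noindent
\textbf{Sample complexity.} The first lemma is deterministic. Arms with small gaps are close to $x^*$ in the norm of the oracle design, so they are close to each other, and following that design for long enough would end the phase.

\begin{lemma}\label{lem:length}
If phase $j+1$ takes place $(j\ge0)$ and every arm of $\hX_{j+1}$ has gap at most $g$, then
\[
n_{j+1}\le n_0+\frac{4(1+\beta)\HLB\,g^2}{\alpha v_j}.
\]
\end{lemma}

In particular every phase is finite. The noise enters only through the amount by which the gaps to $x^*$ are underestimated. Let $Z_j$ be the least nonnegative number such that
\begin{equation}\label{eq:Z}
\Delta(x)\le\hDelta_j(x^*,x)+cZ_j\|x^*-x\|_{A_j^{-1}}\qquad\text{for all }x\in\X,
\end{equation}
with $Z_j=0$ if phase $j$ does not take place.

\begin{lemma}\label{lem:noise}
Fix an integer $n\ge1$. With probability at least $1-\delta$,
\textup{(i)} $Z_j\le\frac12\sqrt{\ell(n_j)}$ in every phase, and
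\textup{(ii)} at most one index $j\le n/3$ has $Z_j>\sqrt{\ell(n)/8}$.
\end{lemma}

Together the two lemmas give the main result.

\begin{theorem}\label{thm:main}
Run $\XY$-Adaptive with a $\beta$-approximate method. For an integer $n\ge1$, let
\[
Q=\frac{(1+\beta)N^*}{\alpha},\qquad
\Gamma=\max\bigg\{0,\ \frac{\log\big(c\sqrt{\ell(n)}/\Delta_{\min}\big)}{\log(1/\alpha)}\bigg\},
\]
\[
B(n)=\Big(15\,\Gamma+\frac32\Big)Q+n_1+2\Gamma n_0 .
\]
For every $n$ such that $B(n)\le n$,
\begin{equation}\label{eq:main}
\Prob\big[\,N\le B(n)\ \wedge\ \hat x=x^*\,\big]\ge1-\delta,
\end{equation}
and the same holds with $B(N)$ in place of $B(n)$. Moreover, if $\Gamma\ge2$ and $n_1\le P/160$, then $B(n)\le P\Gamma$, so Eq.~\ref{eq:published} holds with its published constants. This last statement remains true with $M^*$ replaced by $0$.
\end{theorem}

Since $B(n)=O(\log n\,\log\log n)$, all large $n$ are admissible. Eq.~\ref{eq:main} places no further condition on the problem. The two conditions for Eq.~\ref{eq:published} hold on every problem once $\delta$ is small enough. For the value $\alpha=1/10$ used in~\cite{soare}, they hold as soon as $n_1\le N^*$ and $\Delta_{\min}\le c\sqrt{\ell(n)}/100$.

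Part (ii) of Lem.~\ref{lem:noise} serves only to reach the published constant. Without it, the same proof gives $N\le18\,\Gamma Q+n_1+2\Gamma n_0$. For comparison, the argument of~\cite[App.~D]{soare} ends with a bound on the number of phases that exceeds $2\Gamma$, so the constant it leads to is $32$ rather than $16$.

\medskip\noindent
\textbf{Comparison with earlier proofs.} The proof in~\cite{soare} appeals to the oracle only once every active direction involves $x^*$. It therefore needs the cones of the arms, the static allocation, the quantity $M^*$, two cases, and an efficient rounding theorem to compare optimal allocations of different lengths. Lem.~\ref{lem:length} holds for every active set and replaces all of these.

The analysis of RAGE~\cite{fiez} shares our geometric step, so the saving over it is smaller. It uses confidence intervals for all pairs of arms, a sequence of dyadic gap classes that must be shown to contain the active sets, and an imported efficient rounding procedure. We use $K-1$ one-sided deviations per phase, and the only rounding in our argument is a ceiling. No gap classes appear, because the attained uncertainty $v_j$, whatever its value, cancels when the gaps of the survivors are substituted in Lem.~\ref{lem:length}.

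\section{Conclusions}\label{s:conclusions}

We gave a short and self-contained proof of the sample complexity bound for $\XY$-Adaptive, after two necessary corrections to its statement. The proof shows that ties between suboptimal arms carry no separate cost. Once discarding is permanent, every phase after the first uses at most $n_0+9(1+\beta)N^*/\alpha$ pulls with high probability. Thus the strategy of~\cite{soare}, with its original thresholds and its original rule for ending a phase, already has the kind of guarantee later established for RAGE.

\appendix

\section{Comparison with the Published Statement}\label{s:example}

This section justifies the two repairs and is not used in the proof of Thm.~\ref{thm:main}. Let $A$ be the matrix of an allocation of length $t$ minimizing $V(\X,\cdot)$, and let
\[
\mathcal S_t=\big\{\theta:\ (x^*-x)^\top(\theta^*-\theta)\le c\|x^*-x\|_{A^{-1}}\sqrt{\ell(t)}\ \text{ for all }x\in\X\big\}.
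\]
Then $M^*$ is the least $t$ such that no $\theta\in\mathcal S_t$ makes two arms other than $x^*$ both optimal~\cite[Eq.~19]{soare}. In particular, whether or not the two arms are required to be distinct, $M^*\le t$ if
\begin{equation}\label{eq:M}
c\|x^*-x\|_{A^{-1}}\sqrt{\ell(t)}<\Delta(x)\qquad\text{for all }x\ne x^*.
\end{equation}

Take $d=2$, $c=1$, $\delta=1/20$, $\alpha=1/10$, $\beta=0$, and noise equal to zero, which the model allows. For $0<\omega<1/20$, let
\[
x_1=e_1,\qquad x_2=(1-\omega)e_1,\qquad x_3=e_2,\qquad\theta^*=(1/4,\,-3/4)^\top .
\]
Then $x^*=x_1$, $\Delta(x_2)=\omega/4$, $\Delta(x_3)=1$ and $n_0=7$. An allocation of length $t$ has matrix $\mathrm{diag}(a,b)$ with $a+b\le t$. Its uncertainty on $\X$ is $1/a+1/b\ge4/t$, with equality when the pulls are split evenly between $x_1$ and $x_3$. This split shows that $\HLB\le32$, and it satisfies Eq.~\ref{eq:M} for even $t>32\,\ell(t)$. So $M^*$ is bounded independently of $\omega$, and the right-hand side of Eq.~\ref{eq:published} is $O(\log^2(n/\omega))$.

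\medskip\noindent
\textbf{Readmitting arms.} Suppose that step 3 is performed on all of $\X$. The following run turns the effect observed in~\cite{xu} into a counterexample.
\begin{itemize}
\item Phase 1 has target $1/70$, so $n_1=280$ and $A_1=\mathrm{diag}(140,140)$. As $15<\ell(280)<16$, the threshold for $x_1-x_3$ is below $1$ and the threshold for $x_1-x_2$ is above $\omega/4$. Hence $\hX_2=\{x_1,x_2\}$.
\item Phase 2 has $n_2=7$, $A_2=\mathrm{diag}(6,1)$ and $v_2=\omega^2/6<1/700$. As $\ell(7)>8$, the thresholds involving $x_3$ exceed $2$ and the remaining one exceeds $\omega$. No arm is dominated, so $\hX_3=\X$.
\item Phase 3 has target $\omega^2/60$ on $\X$, so $n_3\ge240/\omega^2$.
\end{itemize}
Thus $N\ge240/\omega^2$ with certainty. For small $\omega$ this contradicts Eq.~\ref{eq:published}, both for $n=N$ and for any $n$ polynomial in $1/\omega$. With permanent discarding, the run ends after $280+7+61+601=949$ pulls for every such $\omega$.

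\medskip\noindent
\textbf{The start-up cost.} Now multiply $\theta^*$ by a large $s$ and take $\omega=1/(25s)$, so that $\Delta_{\min}=1/100$. Under either version of step 3, the algorithm stops after one phase, with $N=280$. Take $n=N$. As $s\to\infty$ we have $N^*\to0$, Eq.~\ref{eq:M} gives $M^*\le2$, and $2<\Gamma<3$. The right-hand side of Eq.~\ref{eq:published} is then below $6$. If instead $\omega$ is held fixed, it is eventually negative.

\section{Proofs}\label{s:proofs}

\subsection{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Let $h>\HLB$. There is a design $\lambda$ with $\Lambda_\lambda\succ0$ and $\|x^*-x\|^2_{\Lambda_\lambda^{-1}}\le h\Delta(x)^2$ for all $x$. By Prop.~\ref{p:cara}, we may take it supported on at most $n_0$ arms. Put $m=4(1+\beta)hg^2/(\alpha v_j)$, which is positive because $\hX_{j+1}$ contains a suboptimal arm.

Consider the allocation that pulls each arm $\lceil m\lambda(x)\rceil$ times, padded arbitrarily to length $t=\lfloor m\rfloor+n_0$. Its matrix satisfies $A\succeq m\Lambda_\lambda$, so for all $x,x'\in\hX_{j+1}$,
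\[
\|x-x'\|_{A^{-1}}\le\|x^*-x\|_{A^{-1}}+\|x^*-x'\|_{A^{-1}}\le2g\sqrt{\frac hm}=\sqrt{\frac{\alpha v_j}{1+\beta}} .
\]
The $\beta$-approximate allocation of length $t$ therefore has uncertainty at most $\alpha v_j$. Hence $n_{j+1}\le t\le n_0+m$, and we let $h$ decrease to $\HLB$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Given the earlier phases, the allocation of phase $j$ is fixed. By Prop.~\ref{p:hoeffding} and a union bound over the arms, for any $s\ge0$ determined by the earlier phases,
\begin{equation}\label{eq:tail}
\Prob(Z_j>s\mid\text{earlier phases})\le Ke^{-4s^2}.
\end{equation}

(i) If $\hX_{j+1}=\hX_j$, then $n_{j+1}>n_j$, since every length in $[n_0,n_j]$ gives uncertainty at least $v_j>\alpha v_j$. The active sets are nested, so each length is used by at most $K$ phases. By Eq.~\ref{eq:tail}, (i) fails with probability at most
\[
\mathbb E\sum_{\text{phases }j}Ke^{-\ell(n_j)}\le K^2\sum_{t\ge3}\frac{\pi^2\delta}{6t^2K^2}\le\frac{\pi^2\delta}{12}.
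\]

(ii) There are at most $n^2/18$ pairs $i<j\le n/3$. Applying Eq.~\ref{eq:tail} twice, both $Z_i$ and $Z_j$ exceed $\sqrt{\ell(n)/8}$ with probability at most $K^2e^{-\ell(n)}=\pi^2\delta/(6n^2)$. So (ii) fails with probability at most $\pi^2\delta/108$. Finally, $\pi^2/12+\pi^2/108<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $n\ge B(n)$ and work on the event of Lem.~\ref{lem:noise}. By Eq.~\ref{eq:Z} and (i), every $x\ne x^*$ satisfies $\hDelta_j(x,x^*)<c\|x^*-x\|_{A_j^{-1}}\sqrt{\ell(n_j)}$, so $x^*$ is never discarded. An arm $x\in\hX_{j+1}$ is therefore not dominated by $x^*$ in phase $j$, and it has $\|x^*-x\|_{A_j^{-1}}\le\sqrt{v_j}$. Eq.~\ref{eq:Z} now gives the key inequality
\begin{equation}\label{eq:key}
\Delta(x)\le c\sqrt{v_j}\,\Big(\sqrt{\ell(n_j)}+Z_j\Big)\qquad\text{for all }x\in\hX_{j+1}.
\end{equation}

We show by induction that the total number of pulls is at most $B(n)$ at the end of every phase. This is clear for the first phase. Suppose that it holds for phase $J$ and that phase $J+1$ takes place. Then $J\le n/3$, and $n_j\le n$ for all $j\le J$. For these $j$, Eq.~\ref{eq:key} bounds the gaps in $\hX_{j+1}$ by
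\[
g_j=\kappa_j\,c\sqrt{v_j\,\ell(n)},\qquad\text{where }\ \kappa_j=1+Z_j/\sqrt{\ell(n)}\le3/2 .
\]

\noindent\textbf{Number of phases.} The set $\hX_{J+1}$ contains a suboptimal arm, and $v_J\le\alpha^J/n_0\le\alpha^J/3$. Hence $\Delta_{\min}^2\le g_J^2\le c^2\ell(n)\alpha^J$, which gives $J\le2\Gamma$.

\smallskip
\noindent\textbf{Length of the phases.} Lem.~\ref{lem:length} with $g=g_j$ gives $n_{j+1}\le n_0+4\kappa_j^2Q$. We always have $4\kappa_j^2\le9$. By (ii), for all but at most one $j\le J$, we have $4\kappa_j^2\le4(1+1/\sqrt8)^2<15/2$. Therefore
\[
n_1+\dots+n_{J+1}\le n_1+J\Big(n_0+\frac{15}2Q\Big)+\frac32Q\le B(n).
\]

This completes the induction. The algorithm thus stops with $N\le B(n)$, and the remaining arm is $x^*$, which proves Eq.~\ref{eq:main}. For the version with $B(N)$, take the least $n\ge1$ with $B(n)<n$. On the same event $N<n$, so $N\le B(N)$ by minimality.

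Finally, suppose that $\Gamma\ge2$ and $n_1\le P/160$. Since $n_0\le n_1$, and $Q\le P/16$ whatever the value of $M^*$,
\[
B(n)\le\Big(15\,\Gamma+\frac32\Big)\frac P{16}+(1+2\Gamma)\frac P{160}=\frac{152\,\Gamma+16}{160}\,P\le P\Gamma.\qedhere
\]
\end{proof}

\end{document}
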